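# QUADRATIC POROSITY OF ILL-POSED NONCONVEX OPTIMAL CONTROL PROBLEMS WITH VARYING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Zaslavski proved that a Baire generic optimal control problem with the Cesari growth condition is well-posed, without convexity of the integrand, even when the constraints vary together with the cost. We show that in his spaces the ill-posed problems form a $\sigma$-porous set with respect to the gauge $r^2$. The growth condition can be dropped if the integrands have sublinear negative parts and their uniform distance is weighted by $1+|H|$, where $H$ is the right-hand side of the state equation. The gauge $r^2$ cannot be improved in general, and ordinary $\sigma$-porosity can fail. It does hold, for instance, when there is one independent variable, the only varying constraint is the control constraint map, and $H$ is injective in the control.

## 1. Introduction

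Classical existence theorems for variational and optimal control problems [2, 8] require convexity and superlinear growth in the velocity. Zaslavski [10] showed that, under the Cesari growth condition, convexity is unnecessary for a residual set of integrands. In [9] he allowed the control constraint map to vary as well. The paper [12] states this result as its Theorem 4.2 and extends it to varying state, endpoint and integral constraints; see also the monograph [13]. For variational problems, Ioffe and Zaslavski [7] obtained a Baire category theorem with neither convexity nor growth assumptions, in a different topology on the integrands. A recent perturbation result for trajectories in Banach spaces is [1].

Porosity is a quantitative strengthening of meagerness. Deville and Revalski [4] proved that the exceptional set in the variational principle of Deville, Godefroy and Zizler [3] is $\sigma$-porous. Zaslavski [11] proved the corresponding statement for control problems with Cesari growth and fixed constraints. Ioffe and Lucchetti [6] obtained $\sigma$-porosity with varying constraints for convex programs. For nonconvex control problems with varying constraints we know only of category results.

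In this paper we improve the main theorem of [12] and its extensions to other constraints in two respects.

First, we measure the exceptional set. It is a countable union of sets which have, within distance $r$ of each of their points, a hole of size comparable to $r$ in the cost and to $r^2$ in the constraints (Theorem 2.1). For every gauge larger than $r^2$ the analogous statement fails, already for a class covered by [12, Theorem 4.2] (Theorem 2.3). Thus the porosity theorem of [11] does not extend to varying constraints in general. It does extend to pointwise inequality constraints on which no regularity in $t$ is imposed. It also extends to control constraint maps, when there is one independent variable and $H$ is injective in the control (Theorem 2.2).

Second, Theorems 2.1 and 2.2 also hold without a growth condition, for integrands with sublinear negative part and the uniform distance weighted by $1+|H|$. No weight $1+|H|^\theta$ with $\theta<1$ would do (Proposition 8.1).

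Penalizing the distance to an approximate minimizer is the method of [3, 5]. Relaxing the constraints and using the monotonicity of the optimal value comes from [9, 12], and our proof of Theorem 2.1 makes that argument quantitative. For Theorem 2.2 we relax the constraints along a single trajectory only. The example in Theorem 2.3 was suggested by Zelený's absolutely continuous function with a non-$\sigma$-porous graph [14], although we do not use his result.

## 2. Classes of optimal control problems and main results

Let $m,n,N\ge1$ be integers and let $\Omega\subset\mathbb R^m$ be a bounded domain, with $\Omega=(T_1,T_2)$ if $m=1$. Fix relatively closed sets $A\subset\Omega\times\mathbb R^n$ and $Z\subset A\times\mathbb R^N$ and a continuous map $H:Z\to\mathbb R^{mn}$. If $m=1$, fix nonempty closed sets $B_1,B_2\subset\mathbb R^n$. If $m>1$, fix $\theta^*\in W^{1,1}(\Omega)^n$.

Let $X_0$ be the set of pairs $z=(x,u)$, identified when equal a.e., such that $x\in W^{1,1}(\Omega)^n$, $u:\Omega\to\mathbb R^N$ is measurable,
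$$(t,z(t))\in Z,\qquad \nabla x(t)=H(t,z(t))\quad\text{a.e.},\tag{2.1}$$
and $x(T_i)\in B_i$, $i=1,2$ (if $m=1$), or $x-\theta^*\in W_0^{1,1}(\Omega)^n$ (if $m>1$). Put
$$\rho_0(z,z')=\int_\Omega\min\{1,|z-z'|\}\,dt,\qquad \rho(z,z')=\rho_0(z,z')+\|\nabla x-\nabla x'\|_{L^1}.$$
We fix a nonempty $\rho$-closed set $X\subset X_0$, which accounts for any further constraints that are not varied.

The letters $\lambda,\nu$ denote nonnegative integrable functions on $\Omega$, and $\infty-\infty=0$. The $C^k$ norm is the largest supremum of the moduli of the partial derivatives of order at most $k$. A *normal integrand* is a Lebesgue$\,\otimes\,$Borel measurable function $Z\to(-\infty,\infty]$ which is lower semicontinuous in $(x,u)$ for a.e. $t$.

**Costs.** The integrand $f$ ranges over a space $\mathcal F$ of one of two kinds.

**(C)** *Cesari growth.* The basic space consists of the normal integrands such that for each $\epsilon>0$ there is $\lambda$ with $|H|\le\lambda(t)+\epsilon f$. Its distance is $\sup|f-f'|$. If $Z=A\times\mathbb R^N$, we may instead take its finite members that are $C^k$ in $u$, with distance $\sup_{t,x}\|(f-f')(t,x,\cdot)\|_{C^k}$. If $Z=\Omega\times\mathbb R^{n+N}$, we may take those that are $C^k$ in $(x,u)$, with distance $\sup_t\|(f-f')(t,\cdot,\cdot)\|_{C^k}$.

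**(N)** *No growth.* The space consists of the normal integrands such that for each $\epsilon>0$ there is $\lambda$ with $f\ge-\epsilon|H|-\lambda(t)$. Its distance is $\sup|f-f'|/(1+|H|)$.

Each of these spaces may be replaced by its subspace of lower semicontinuous, or of finite continuous, functions. Case (C) then gives the nine spaces of [12, (4.29)].

If $m=1$, the terminal cost $\xi:B_1\times B_2\to(-\infty,\infty]$ is lower semicontinuous and bounded below. It ranges over all such functions, over the finite continuous ones, or over a singleton, with the uniform distance. If $m>1$, then $\xi=0$.

**Constraints.** The varying constraints form a finite, possibly empty, list $c$. Each entry has one of the following types, fixed in advance.

(a) $u(t)\in U(t,x(t))$ a.e., where $U$ is defined on $A$, has nonempty closed convex values in $\mathbb R^N$, and has closed graph.

(b) $z(t)\in Q(t)$ a.e., where $Q$ is defined on $\Omega$, has nonempty closed convex values in $\mathbb R^{n+N}$, and has closed graph.

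(c) For $m=1$ and a given $i$: $x(T_i)\in C$, where $C\subset\mathbb R^n$ is nonempty, closed and convex.

(d) $\phi(t,z(t))\le0$ a.e., where $\phi:Z\to(-\infty,\infty]$ is lower semicontinuous in $(x,u)$ for a.e. $t$; or the analogous state constraint, with $\phi$ defined on $A$.

(e) $\int_\Omega\psi(t,z(t))\,dt\le0$, where $\psi$ is a normal integrand and $\psi\ge-\lambda$ for some $\lambda$.

In (d) and (e) one may restrict to lower semicontinuous, or to finite continuous, functions. We use the uniform Hausdorff distance in (a)–(c) and the uniform distance in (d) and (e).

Let $S(c)$ be the set of $z\in X$ satisfying all entries of $c$. For $a=(f,\xi,c)$ put
$$I_a(z)=\int_\Omega f(t,z(t))\,dt+\xi(x(T_1),x(T_2)),$$
omitting the last term if $m>1$. Let $J_a=I_a$ on $S(c)$ and $J_a=\infty$ elsewhere, and let $\mu(a)=\inf J_a$.

Let $d$ be the maximum of the distances between corresponding components. It may be infinite. It makes the space of triples complete and defines the *strong topology*. Denote by $\mathcal A$ the strong closure of $\{a:\mu(a)<\infty\}$, which we assume to be nonempty.

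For $s\ge0$, the *relaxation* $c^s$ replaces each convex set $C$ occurring in $c$ by its closed $s$-neighborhood $C^s$, and replaces $\phi,\psi$ by $\phi-s,\psi-s$. This preserves all the types. Put $a^s=(f,\xi,c^s)$. Then $d(a,a^s)\le s$, $(a^s)^{s'}=a^{s+s'}$, and $S(c^s)$ increases with $s$.

**The weak topology.** From now on, inequalities between functions on $Z$ or $A$ are required only for a.e. $t$. Two integrands are *$\epsilon$-close* if, for some $\nu$ with $\int\nu\le1$,
$$|f-f'|\le\epsilon\big(1+\nu(t)+|H|+\min\{|f|,|f'|\}\big).\tag{2.2}$$
For the functions $\psi$ we omit $|H|$, and for $\xi$ and $\phi$ we omit both $|H|$ and $\nu$. Constraints of types (a)–(c) are $\epsilon$-close if their distance is at most $\epsilon$.

Let $V(a;\epsilon,\eta)$ be the set of $b\in\mathcal A$ whose costs are $\epsilon$-close, and whose constraints are $\eta$-close, to those of $a$. It contains the $d$-ball in $\mathcal A$ of radius $\min\{\epsilon,\eta\}$ about $a$.

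For $\epsilon\le1$, two objects $\epsilon$-close to a third are $4\epsilon$-close to each other. Indeed, let $f,f''$ be $\epsilon$-close to $f'$, with functions $\nu_1,\nu_2$. At a point where $|f|\le|f''|$ we have $|f'|\le2|f|+1+\nu_1+|H|$. Adding the two inequalities gives (2.2) with $4\epsilon$ and $(\nu_1+\nu_2)/2$.

Hence the sets $V(a;\epsilon,\epsilon)$ are neighborhood bases of a *weak topology*. Moreover, for $\epsilon,\eta\le1$,
$$V(a;4\epsilon,4\eta)\ \text{ is a weak neighborhood of each point of }\ V(a;\epsilon,\eta).\tag{2.3}$$
In case (C) this is the weak topology of [12], by [12, Lemma 4.1] and the inequality $|H|\le\lambda+f$.

We call $a\in\mathcal A$ *well-posed* if it has the following two properties.

1. The value $\mu(a)$ is finite and is attained at a unique $z_a\in X$.
2. For each $\epsilon>0$ there are $\delta>0$ and a weak neighborhood of $a$ in which every $b$ has finite $\mu(b)$, and $J_b(z)\le\mu(b)+\delta$ implies $\rho(z,z_a)\le\epsilon$ and $|J_b(z)-\mu(a)|\le\epsilon$.

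Denote the set of well-posed data by $\mathcal B$.

**Porosity.** Let $h:(0,1]\to(0,\infty)$. A set $E\subset\mathcal A$ is *$h$-porous* if there are $\alpha,r_0\in(0,1]$ with the following property. For all $a\in E$ and $r\in(0,r_0]$, some $\bar a\in\mathcal A$ with $d(a,\bar a)\le r$ is the center of an open $d$-ball of radius $\alpha h(r)$ that misses $E$. Such sets are nowhere dense. Their countable unions are called *$\sigma$-$h$-porous*, or *$\sigma$-porous* when $h(r)=r$.

We will obtain holes in the weak topology. For $p=1,2$, call $E$ *$p$-thin* if there is $\alpha>0$ such that for all $a\in E$ and $r\in(0,1]$ some $\bar a\in\mathcal A$ satisfies
$$d(a,\bar a)\le r,\qquad V(\bar a;\alpha r,\alpha r^p)\cap E=\emptyset.$$
A $p$-thin set is $r^p$-porous, and a 1-thin set is 2-thin.

**Theorem 2.1.** *In both cases (C) and (N) the following assertions hold.*

(1) *The set $\mathcal B$ is a countable intersection of weakly open sets, and $\mathcal A\setminus\mathcal B$ is a countable union of 2-thin sets. In particular, $\mathcal A\setminus\mathcal B$ is $\sigma$-$r^2$-porous and $\mathcal B$ is strongly dense.*

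(2) *There is $\mathcal N\subset\mathcal A$ such that $\{s>0:a^s\in\mathcal N\}$ has Lebesgue measure zero for every $a\in\mathcal A$, and $\mathcal A\setminus(\mathcal B\cup\mathcal N)$ is a countable union of 1-thin sets.*

Case (C) contains Theorems 4.2, 9.1, 9.2, 10.1 and 11.3 of [12], which use the weaker metric $\rho_0$ in place of $\rho$.

**Theorem 2.2.** *In case (C) or (N), assume that each varying constraint is*

(i) *of type (d), without the optional restriction to jointly lower semicontinuous or continuous functions, or*

(ii) *of type (a), in which case we also assume that $m=1$ and that $H(t,x,\cdot)$ is injective for all $(t,x)$.*

*Then $\mathcal A\setminus\mathcal B$ is a countable union of 1-thin sets. In particular, it is $\sigma$-porous.*

This covers fixed constraints. It also covers all one-dimensional variational problems ($H=u$) with a varying velocity constraint.

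**Theorem 2.3.** *Let $k\ge1$ and $\limsup_{r\to0}h(r)/r^2=\infty$. Take $m=n=1$, $N=3$, $\Omega=(0,1)$, $A=\Omega\times\{0\}$, $Z=A\times\mathbb R^3$, $B_1=B_2=\{0\}$, $X=X_0$, $\xi=0$, and one varying constraint, of type (a). Let $\mathcal F$ be the space of all finite integrands in case (C) that are $C^k$ in $u$, with its $C^k$ distance. There is a bounded $C^\infty$ function $H=H(u)$ for which the set of data in $\mathcal A$ with more than one solution is not $\sigma$-$h$-porous.*

This is the setting of [12, Theorem 4.2] with the space $\mathcal M_k(A,\widetilde U_A)$. So the gauge in Theorem 2.1 is optimal, and injectivity cannot be omitted from Theorem 2.2. We do not claim that $r^2$ is optimal for every individual choice of $\mathcal F$.

## 3. Preliminary results

**Lemma 3.1.** (1) *The space $(X,\rho)$ is complete. Convergence in $\rho$ implies convergence of the states in $W^{1,1}$, and uniform convergence if $m=1$.*

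(2) *Every $J_a$ is lower semicontinuous on $(X,\rho)$.*

(3) *In case (C), a $\rho_0$-Cauchy sequence in $X$ on which $I_a$ is bounded above converges in $(X,\rho)$.*

*Proof.* (1) A $\rho$-Cauchy sequence $z_i$ converges in measure, and $\nabla x_i$ converges in $L^1$. If $m>1$, the Poincaré inequality gives convergence of $x_i$ in $W^{1,1}$. If $m=1$, then $x_i-x_i(T_1)$ converges uniformly, and convergence in measure forces $x_i(T_1)$ to converge. Passing to an a.e. convergent subsequence shows that the limit satisfies (2.1). It lies in $X$ because $X$ is closed.

(2) We have $f+|H|+\lambda\ge0$ for some $\lambda$, and $\int|H(t,z)|\,dt=\|\nabla x\|_{L^1}$ is $\rho$-continuous. By Fatou's lemma and (1), $I_a$ is lower semicontinuous. Constraints (a)–(d) pass to a.e. limits or to limits of endpoint values, and (e) passes to the limit by Fatou's lemma. Thus $S(c)$ is closed.

(3) The sequence converges in measure to a function whose graph lies a.e. in $Z$. Hence $\nabla x_i=H(t,z_i)$ converges in measure. Let $|H|\le\lambda_\epsilon+\epsilon f$. Since $f+\lambda_1\ge0$, for every measurable $E\subset\Omega$ we have
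$$\int_E|\nabla x_i|\le\int_E\lambda_\epsilon+\epsilon\int_\Omega\big(f(t,z_i)+\lambda_1\big).$$
The last integral is bounded in $i$, so the gradients are uniformly integrable. By Vitali's theorem the sequence is $\rho$-Cauchy. ∎

**Lemma 3.2.** *Let the costs of $b$ be $\epsilon$-close to the costs $f,\xi$ of $a$, and let $z\in X$.*

(1) *$I_a(z)$ is finite if and only if $I_b(z)$ is finite.*

(2) *For each $\ell\ge1$ there is $K(\ell)\ge1$, depending only on $\ell$ and $\Omega$, with the following property. If $f\ge|H|/\ell-\lambda$, $\int\lambda\le\ell$, $\xi\ge-\ell$, $\epsilon\le1/K(\ell)$ and $\min\{I_a(z),I_b(z)\}\le\ell$, then $|I_a(z)-I_b(z)|\le K(\ell)\epsilon$.*

*Proof.* Assertion (1) follows from (2.2), because $H(t,z)=\nabla x$ is integrable.

For (2), integrate (2.2) and use $|H|\le\ell(f+\lambda)$, $|f|\le f+2\lambda$, $|\xi|\le\xi+2\ell$ and $\xi+\ell\ge0$. This gives
$$|I_a(z)-I_b(z)|\le\epsilon\big(K_1+(\ell+1)I_a(z)\big),$$
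where $K_1\ge\ell+1$ depends only on $\ell$ and $\Omega$. If $\epsilon\le1/(2K_1)$, then either $I_a(z)\le0$ or $I_a(z)\le2I_b(z)+1$. Under the hypotheses of (2) we therefore have $I_a(z)\le2\ell+1$, and the assertion follows. ∎

## 4. Auxiliary lemmas for the constraints

We use the following elementary fact. Let $p,p'$ be real, $K>0$, $\epsilon\le1/2$ and $|p'-p|\le\epsilon(K+|p|)$. Then
$$p'\le0\ \Longrightarrow\ p\le2\epsilon K,\qquad\quad p\le-2\epsilon K\ \Longrightarrow\ p'\le0.\tag{4.1}$$
These implications also hold if $p=p'=\infty$.

Call $c$ *$\ell$-bounded* if each of its entries of type (e) satisfies $\psi\ge-\lambda$ for some $\lambda$ with $\int\lambda\le\ell$.

**Lemma 4.1.** *For each $\ell\ge1$ there is $L=L(\ell)\ge2$ with the following property. If $c$ is $\ell$-bounded, $0<\eta\le s\le1$, and $c'$ is $(\eta/L)$-close to $c^s$, then*
$$S(c^{s-\eta})\subset S(c')\subset S(c^{s+\eta}).$$

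*Proof.* We treat each entry separately. For a closed convex set $C$, the support function of $C^s$ on the unit sphere is that of $C$ plus $s$. So a closed convex set $C'$ within Hausdorff distance $\eta$ of $C^s$ satisfies $C^{s-\eta}\subset C'\subset C^{s+\eta}$. This settles types (a)–(c).

For type (d), apply (4.1) pointwise with $p=\phi-s$, $p'=\phi'$, $K=1$ and $\epsilon=\eta/L$.

For type (e), take $p=\int(\psi(t,z)-s)$ and $p'=\int\psi'(t,z)$. These are both finite or both infinite. Since $\int|\psi-s|\le|p|+2\ell+2\operatorname{mes}\Omega$, we may apply (4.1) with $K=3\operatorname{mes}\Omega+2\ell+1$. It suffices to have $2\epsilon K\le\eta\operatorname{mes}\Omega$, so $L=2K/\operatorname{mes}\Omega$ works for all types. ∎

Call $f$ *coercive* if $f\ge\gamma|H|-\lambda$ for some $\gamma>0$ and some $\lambda$. In case (C) every integrand is coercive.

For an integer $\ell\ge1$, let $\mathcal A_\ell$ be the set of $a\in\mathcal A$ such that $c$ is $\ell$-bounded and
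$$\mu(a)\le\ell,\qquad\xi\ge-\ell,\qquad f\ge|H|/\ell-\lambda\quad\text{for some }\lambda\text{ with }\textstyle\int\lambda\le\ell.$$
These sets increase with $\ell$. Their union consists of the data with coercive $f$ and $\mu(a)<\infty$. For $a\in\mathcal A_\ell$ we have $I_a\ge-2\ell$ on $X$.

**Lemma 4.2.** *For all $a\in\mathcal A$ and $s>0$ we have $\mu(a^s)<\infty$. The set $\mathcal A\setminus\bigcup_\ell\mathcal A_\ell$ is a countable union of 1-thin sets.*

*Proof.* Choose $b$ with $d(a,b)\le s$ and $z$ with $J_b(z)<\infty$. Then $z\in S(c^s)$, and $I_a(z)<\infty$ by Lemma 3.2(1). This proves the first assertion.

Consider the set of data with $\mu(a)=\infty$ and $\ell$-bounded $c$. For such an $a$ and $r\in(0,1]$, choose $z\in S(c^{r/2})$ with $I_a(z)<\infty$. By Lemmas 4.1 and 3.2(1), $J_b(z)<\infty$ for all $b\in V(a^r;r/(2L),r/(2L))$. Hence this set is 1-thin.

It remains to treat the data with noncoercive $f$, which occur only in case (N). Put $\bar f=f+r|H|$ and $\bar a=(\bar f,\xi,c)$. Adding $r|H|$ is an isometry that preserves finiteness of the cost. So $\bar a\in\mathcal A$, and $d(a,\bar a)\le r$.

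For some $\lambda$ we have $\bar f\ge(r/2)|H|-\lambda$, and hence $|\bar f|\le\bar f+2\lambda$. If $f'$ is $\epsilon$-close to $\bar f$ with $\epsilon=r/8$, then
$$f'\ge(1-\epsilon)\bar f-\epsilon(1+\nu+|H|+2\lambda)\ge\frac r4|H|-(1+\nu+3\lambda).$$
Thus $f'$ is coercive, and the noncoercive data form a 1-thin set. ∎

## 5. A quantitative variational principle

Put $\rho_*=\rho_0$ in case (C) and $\rho_*=\rho$ in case (N). For an integer $j\ge1$, let $\mathcal O_j$ be the set of $a\in\mathcal A$ for which there are a weak neighborhood $\mathcal V$ of $a$, a pair $\bar z\in X$, a real number $y$ and $\delta>0$ with the following property. For every $b\in\mathcal V$ the value $\mu(b)$ is finite, and
$$J_b(z)\le\mu(b)+\delta\ \Longrightarrow\ \rho_*(z,\bar z)\le1/j\ \text{ and }\ |J_b(z)-y|\le1/j.\tag{5.1}$$
Each $\mathcal O_j$ is weakly open.

**Proposition 5.1.** $\mathcal B=\bigcap_j\mathcal O_j$.

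*Proof.* Clearly $\mathcal B\subset\mathcal O_j$ for all $j$. Conversely, let $a\in\bigcap_j\mathcal O_j$. By (5.1), every minimizing sequence of $J_a$ is $\rho_*$-Cauchy. By Lemma 3.1 it converges to a minimizer $z_a$, which is unique by (5.1).

Applying (5.1) also to $a$ and $z_a$ gives the second well-posedness property with $\rho_*$ in place of $\rho$. This finishes case (N).

In case (C), suppose that the property fails for $\rho$. Then there are $b_i\in V(a;1/i,1/i)$ and $z_i$ such that $J_{b_i}(z_i)\le\mu(b_i)+1/i$ and $\inf_i\rho(z_i,z_a)>0$. We already know that $\rho_0(z_i,z_a)\to0$ and $J_{b_i}(z_i)\to\mu(a)$. By Lemma 3.2(2), $I_a(z_i)$ is bounded for large $i$. Lemma 3.1(3) now gives $\rho(z_i,z_a)\to0$, a contradiction. ∎

**Lemma 5.2.** *There is $\kappa\ge1$, and for each $j$ there is $\beta_0\in(0,1/(3j))$, with the following property. For every $\bar z=(\bar x,\bar u)\in X$ there are nonnegative continuous functions $p$ on $Z$ and $e$ on $\Omega$ such that, with $P(z)=\int p(t,z(t))\,dt$:*

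(1) *for $f\in\mathcal F$ and $\tau\in[0,1]$, the function $f+\tau(p-e)$ belongs to $\mathcal F$ and is within distance $\kappa\tau$ of $f$;*

(2) *$\int e\le\|\nabla\bar x\|_{L^1}+1$;*

(3) *$P(\bar z)\le\beta_0$, and $P(z)\le5\beta_0$ implies $\rho_*(z,\bar z)\le1/j$.*

*Proof.* Choose $\beta_0$ with $(10\beta_0\operatorname{mes}\Omega)^{1/2}+6\beta_0\le1/j$. For $\zeta\in\mathbb R^{n+N}$ put $\chi(\zeta)=|\zeta|^2/(1+|\zeta|^2)$. All derivatives of $\chi$ are bounded, and
$$\tfrac12\min\{1,|\zeta|\}^2\le\chi(\zeta)\le\min\{1,|\zeta|\}.$$
Choose continuous compactly supported functions $w,v$ on $\Omega$ with
$$\int\min\{1,|\bar z-w|\}\le\beta_0/2,\qquad\|\nabla\bar x-v\|_{L^1}\le\beta_0/2.$$
In case (C) set $p(t,\zeta)=\chi(\zeta-w(t))$ and $e=0$. In case (N) set
$$p(t,\zeta)=\chi(\zeta-w(t))+|H(t,\zeta)-v(t)|,\qquad e=|v|.$$
In the latter case $|p-e|\le1+|H|$. Thus (1) and (2) hold, with $\kappa$ depending only on $\mathcal F$. Also $P(\bar z)\le\beta_0$.

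Let $P(z)\le5\beta_0$. The Cauchy–Schwarz inequality gives $\int\min\{1,|z-w|\}\le(10\beta_0\operatorname{mes}\Omega)^{1/2}$. In case (N) we also have $\|\nabla x-v\|_{L^1}\le5\beta_0$. Assertion (3) follows by the triangle inequality. ∎

**Proposition 5.3.** *For all $\ell,j$ there are $\alpha,\beta\in(0,1)$ with the following property. Let $a=(f,\xi,c)\in\mathcal A_\ell$, $r,\eta\in(0,1]$ and $\bar z\in Y\subset X$, and suppose that*
$$I_a(\bar z)\le\ell+1,\qquad I_a(\bar z)\le\inf_YI_a+\beta r.\tag{5.2}$$
*Let $\bar c$ be a list of constraints such that*
$$\bar z\in S(c')\subset Y\quad\text{whenever }c'\text{ is }4\eta\text{-close to }\bar c.\tag{5.3}$$
*Then there is $\bar f\in\mathcal F$ within distance $r$ of $f$ such that $\bar a=(\bar f,\xi,\bar c)\in\mathcal A$ and $V(\bar a;\alpha r,\eta)\subset\mathcal O_j$.*

*Proof.* With the notation of Lemmas 5.2 and 3.2, put
$$\beta=\beta_0/\kappa,\qquad\ell'=3\ell^2+2\ell+4,\qquad\alpha=\beta/(4K(\ell')).$$
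Let $\tau=r/\kappa$, $\delta=\beta r=\tau\beta_0$ and $\bar f=f+\tau(p-e)$. Then $I_{\bar a}(\bar z)\le\ell+2$ and $\bar z\in S(\bar c)$, so $\bar a\in\mathcal A$. By (5.2) and Lemma 5.2(3),
$$I_{\bar a}(z)-I_{\bar a}(\bar z)\ge\tau P(z)-2\delta\qquad(z\in Y).\tag{5.4}$$
Since $a\in\mathcal A_\ell$, we have $\|\nabla\bar x\|_{L^1}\le\ell(3\ell+1)$. Hence $\bar f\ge|H|/\ell'-(\lambda+e)$ with $\int(\lambda+e)\le\ell'$.

Let $b\in V(\bar a;4\alpha r,4\eta)$ have constraints $c'$. By Lemma 3.2(2), $|I_b-I_{\bar a}|\le\delta$ at each point where one of the two functionals is at most $\ell'$. In particular,
$$\mu(b)\le I_b(\bar z)\le I_{\bar a}(\bar z)+\delta.$$
Let $z\in S(c')$ satisfy $I_b(z)\le I_b(\bar z)+\delta$. Then $I_b(z)\le\ell+4\le\ell'$, so $I_{\bar a}(z)\le I_{\bar a}(\bar z)+3\delta$. As $z\in Y$, inequality (5.4) yields
$$P(z)\le5\beta_0,\qquad|I_b(z)-I_{\bar a}(\bar z)|\le3\delta\le1/j.$$
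Therefore $\mu(b)$ is finite and (5.1) holds with $y=I_{\bar a}(\bar z)$. The assertion now follows from (2.3). ∎

## 6. Proofs of Theorems 2.1 and 2.2

By Proposition 5.1 and Lemma 4.2, it suffices to study the sets $\mathcal A_\ell\setminus\mathcal O_j$. Fix $\ell$ and $j$. Let $\alpha,\beta$ be given by Proposition 5.3 and $L$ by Lemma 4.1. Let $a\in\mathcal A_\ell$ and $r\in(0,1]$.

*Proof of Theorem 2.1.* The function $s\mapsto\mu(a^s)$ is nonincreasing, with values in $[-2\ell,\ell]$. Put
$$\omega=\mu(a)-\mu(a^r),\qquad q=\lfloor2\omega/(\beta r)\rfloor+1,\qquad\eta=r/(2q).$$
Divide $[0,r]$ into $q$ equal intervals. One of them, say $[s,s+2\eta]$, satisfies
$$\mu(a^s)-\mu(a^{s+2\eta})\le\omega/q\le\beta r/2.$$
Choose $\bar z\in S(c^s)$ with $I_a(\bar z)\le\mu(a^s)+\beta r/2$. Put $Y=S(c^{s+2\eta})$ and $\bar c=c^{s+\eta}$. Then (5.2) holds. By Lemma 4.1, (5.3) holds with $\eta/(4L)$ in place of $\eta$.

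Proposition 5.3 gives $\bar a\in\mathcal A$ such that
$$d(a,\bar a)\le r,\qquad V\big(\bar a;\alpha r,\eta/(4L)\big)\subset\mathcal O_j,\qquad\text{where}\quad\eta\ge\frac{\beta r^2}{4\omega+2r}.\tag{6.1}$$
Since $\omega\le3\ell$, we have $\eta\ge\beta r^2/(14\ell)$. So $\mathcal A_\ell\setminus\mathcal O_j$ is 2-thin. Together with the Baire category theorem, this proves (1).

For (2), let $\mathcal A'_\ell$ be the set of $a\in\mathcal A_\ell$ such that $\mu(a)-\mu(a^r)\le\ell r$ for all $r\in(0,1]$. For these data (6.1) gives $\eta\ge\beta r/(6\ell)$. Hence $\mathcal A'_\ell\setminus\mathcal O_j$ is 1-thin. Put
$$\mathcal N=\bigcup_\ell\mathcal A_\ell\setminus\bigcup_\ell\mathcal A'_\ell.$$
Let $a\in\mathcal A$. If its integrand is not coercive, then no $a^s$ belongs to $\mathcal N$. Otherwise, by Lemma 4.2, the function $s\mapsto\mu(a^s)$ is finite, monotone and bounded below on $(0,\infty)$. It is therefore differentiable a.e. At each point $s$ of differentiability, $a^s\in\mathcal A'_\ell$ for all large $\ell$. ∎

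*Proof of Theorem 2.2.* Put $Y=S(c^{r/2})$ and choose $\bar z=(\bar x,\bar u)\in Y$ with $I_a(\bar z)\le\inf_YI_a+\beta r$. Then (5.2) holds. Fix a representative of $\bar z$, with $\bar x$ continuous if $m=1$. We construct $\bar c$ within distance $r$ of $c$ so that $\bar z\in S(c')\subset Y$ whenever $c'$ is $(r/4)$-close to $\bar c$.

For an entry of type (d), let $\bar\phi=\phi-r$ on the graph of $\bar z$ and $\bar\phi=\phi$ elsewhere. For a state constraint, use the graph of $\bar x$ instead. Lowering the value at one point preserves the lower semicontinuity of $\phi(t,\cdot)$, so $\bar\phi$ is admissible.

Let $\phi'$ be $(r/4)$-close to $\bar\phi$. On the graph we have $\bar\phi\le-r/2$, so (4.1) gives $\phi'\le0$ there. Conversely, $\phi'\le0$ implies $\phi\le r/2$. Off the graph this follows from (4.1), and on the graph it holds because $\bar z\in Y$.

For an entry of type (a), put
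$$\bar U(t,x)=\begin{cases}U^r(t,x),&x=\bar x(t),\\ U(t,x),&x\ne\bar x(t).\end{cases}$$
Since $\bar x$ is continuous, the graph of $\bar U$ is a union of two closed sets. Let $U'$ be within distance $r/4$ of $\bar U$. As in Lemma 4.1,
$$\bar u(t)\in U^{3r/4}(t,\bar x(t))\subset U'(t,\bar x(t))\quad\text{a.e.}$$
Now let $(x,u)\in X$ satisfy the constraint $U'$. At a.e. point where $x\ne\bar x$ we have $u\in U^{r/4}(t,x)$. At a.e. point where $x=\bar x$, the derivatives of $x$ and $\bar x$ coincide, so $H(t,\bar x,u)=H(t,\bar x,\bar u)$. Injectivity gives $u=\bar u\in U^{r/2}(t,x)$ there. Hence $(x,u)$ satisfies the constraint $U^{r/2}$.

Thus (5.3) holds with $\eta=r/16$. By Proposition 5.3, $\mathcal A_\ell\setminus\mathcal O_j$ is 1-thin. ∎

## 7. Proof of Theorem 2.3

We confine the control to two curves and force it to the boundary of its constraint set. The curves are chosen so that the cheaper one changes very often as this boundary moves.

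Let $\mathcal Y$ be the space of pairs $y=(y_+,y_-)$ of continuous nondecreasing functions $[0,1]\to[0,1]$. It is complete in the uniform metric. For $y\in\mathcal Y$ put
$$\gamma_\pm(w)=(w,\ w+y_\pm(w),\ \pm1)\in R:=[0,1]\times[0,2]\times[-1,1].$$
For a function $g$ on $\mathbb R^3$ put
$$\Delta_g(w)=y_-(w)-y_+(w)+g(\gamma_+(w))-g(\gamma_-(w)).$$
This is the difference of the values of $-u_2+g(u)$ at $\gamma_+(w)$ and $\gamma_-(w)$.

Fix a compact box $R'$ containing $R$ in its interior. Fix a countable subset $\mathcal P$ of $\{g\in C^k(\mathbb R^3):\|g\|_{C^k}\le1/4\}$ which is dense in that set for the seminorm of $C^k(R')$. A *scheme* is a finite sequence $(P_l,\Lambda_l)_{l=1}^q$, where $P_l\in\mathcal P$ and $\Lambda_l\subset(0,1)$ is a nonempty open interval with rational endpoints.

**Lemma 7.1.** *A dense set of $y\in\mathcal Y$ has the following property. For every scheme and every integer $i\ge1$ there are $r\in(0,1/i)$, intervals $W_l=[p_l-4r,p_l+4r]\subset\Lambda_l$ and numbers $\kappa_l$ such that, on every closed subinterval of $W_l$ of length*
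$$\vartheta=\min\{r,h(r)/i\},$$
*the function $\Delta_{P_l}-\kappa_l$ takes a value greater than $6r$ and a value less than $-6r$.*

*Proof.* Fix the scheme and $i$. By compactness, the strict inequalities hold with a uniform margin whenever they hold. So the corresponding set of $y$ is open. By Baire's theorem it suffices to show that this set is dense.

Choose distinct points $p_l\in\Lambda_l$. Pairs that take values in $[0,1)$ and are constant near each $p_l$ are dense in $\mathcal Y$. Take such a pair $y^0$. Let $r$ be so small that the intervals $W_l\subset\Lambda_l$ are disjoint and $y^0$ is constant on each of them. Divide each $W_l$ into at most $25r/\vartheta$ equal intervals of length at most $\vartheta/3$.

We add to $y^0_\pm$ continuous nondecreasing piecewise linear functions which vanish at $0$ and increase only on the $W_l$. We define them from left to right. Let $\kappa_l$ be the resulting value of $\Delta_{P_l}$ at the left endpoint of $W_l$.

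Regarded as a function of the independent variables $w,y_+,y_-$, the expression $\Delta_{P_l}$ satisfies
$$|\partial_w\Delta_{P_l}|\le1,\qquad\partial_{y_+}\Delta_{P_l}\le-3/4,\qquad\partial_{y_-}\Delta_{P_l}\ge3/4.$$
On the successive small intervals, raise $y_+$ and $y_-$ alternately, keeping the other constant. Choose the rises so that $\Delta_{P_l}$ takes alternately the values $\kappa_l-7r$ and $\kappa_l+7r$ at the right endpoints. Each rise is positive and at most $\frac43(14r+r/3)\le20r$. Every closed subinterval of $W_l$ of length $\vartheta$ contains three consecutive division points, so the required values occur on it.

The total rise is at most
$$500\,q\,r^2/\vartheta=500\,q\max\{r,\ i\,r^2/h(r)\}.$$
By the assumption on $h$, this is arbitrarily small for suitable small $r$. The new pair then lies in $\mathcal Y$ and is as close to $y^0$ as we wish. ∎

Fix $\chi\in C_c^\infty(\operatorname{int}R')$ equal to $1$ on $R$. Take $y$ as in Lemma 7.1, so small that
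$$|y_+(1/2)-y_-(1/2)|\,\|u_3\chi\|_{C^k}<1/8.\tag{7.1}$$
Let $H$ be a bounded $C^\infty$ function whose zero set is the compact set $\Gamma=\gamma_+([0,1])\cup\gamma_-([0,1])$. Then $X$ consists of the pairs with $x\equiv0$ and $u(t)\in\Gamma$ a.e. Every bounded integrand satisfies the Cesari condition. We suppress the variable $x$.

Let $a_0$ have integrand $f_0=-u_2\chi(u)$ and constraint $U_0=\{u_1\le1/2\}$. Let $D$ be the open ball of radius $1/4$ about $a_0$. A closed convex set at finite Hausdorff distance from a half-space is a parallel half-space. So the elements of $D$ have the form
$$f=f_0+g,\qquad U(t)=\{u_1\le b(t)\},$$
where $\sup_t\|g(t,\cdot)\|_{C^k}<1/4$ and $\sup|b-1/2|<1/4$. Closedness of the graph of $U$ means exactly that $b$ is upper semicontinuous. We write such data as $(g,b)$. They are all feasible, so $D\subset\mathcal A$.

The second coordinate of $\gamma_\pm$ increases at least as fast as the first. Hence $w\mapsto f(t,\gamma_\pm(w))$ is strictly decreasing, and the minimum of $f(t,\cdot)$ over $\Gamma\cap U(t)$ is attained at one of the points $\gamma_\pm(b(t))$. It is attained at both when $t$ belongs to
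$$T(g,b)=\{t:\Delta_{g(t,\cdot)}(b(t))=0\}.$$
Consequently, if $\operatorname{mes}T(a)>0$, the problem $a$ has more than one solution.

Let
$$G=\{a:d(a,a_0)<1/8,\ \operatorname{mes}T(a)>1/2\}.$$
By (7.1), $G$ contains a pair with $b\equiv1/2$ and $g$ a multiple of $u_3\chi$. Let $F\subset D$ be the closure of $G$. If $a_i\in G$ and $a_i\to a$, then every $t$ lying in infinitely many $T(a_i)$ lies in $T(a)$. Hence $\operatorname{mes}T(a)\ge1/2$ on $F$. It remains to prove that $F$ is not $\sigma$-$h$-porous.

**Lemma 7.2.** *Let $a\in G$, $\epsilon>0$ and an integer $i\ge1$ satisfy $d(a,a_0)+\epsilon+4/i<1/8$. There are $a'$ with $d(a,a')\le\epsilon$ and $r\in(0,1/i)$ such that every $\tilde a$ with $d(a',\tilde a)\le3r$ is within distance $\vartheta=\min\{r,h(r)/i\}$ of a point of $G$.*

*Proof.* Write $a=(g,b)$ and let $\epsilon'>0$ be small. Consider the measurable sets
$$\{t\in T(a):\ \|g(t,\cdot)-P\|_{C^k(R')}<\epsilon',\ b(t)\in\Lambda\},$$
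where $P\in\mathcal P$ and $\Lambda\subset(0,1)$ is a rational open interval of length less than $\epsilon'$. These countably many sets cover $T(a)$. Hence there are a scheme $(P_l,\Lambda_l)$ and disjoint nonempty compact subsets $K_l$ of the corresponding sets, of total measure greater than $1/2$. Take $r,p_l,W_l,\kappa_l$ from Lemma 7.1.

The number $\kappa_l$ is a value of $\Delta_{P_l}$ on $\Lambda_l$. For $t\in K_l$, the function $\Delta_{g(t,\cdot)}$ vanishes at $b(t)\in\Lambda_l$ and differs from $\Delta_{P_l}$ by at most $2\epsilon'$. The functions $\Delta_{g(t,\cdot)}$ are equicontinuous. Therefore $\max_l|\kappa_l|\to0$ as $\epsilon'\to0$.

For $t\in K_l$ define
$$g'(t,\cdot)=g(t,\cdot)+\chi\,\big(P_l-g(t,\cdot)\big)-\tfrac12\kappa_lu_3\chi,\qquad b'(t)=p_l.$$
For all other $t$ put $g'=g$ and $b'=b-\epsilon'$. The function $b'$ is upper semicontinuous, because the $K_l$ are compact and $p_l>b-\epsilon'$ on $K_l$. If $\epsilon'$ is small enough, $a'=(g',b')$ satisfies $d(a,a')\le\epsilon$. Moreover,
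$$\Delta_{g'(t,\cdot)}=\Delta_{P_l}-\kappa_l\qquad(t\in K_l).$$

Let $\tilde a=(\tilde g,\tilde b)$ be within distance $3r$ of $a'$. For $t\in K_l$ we have
$$|\Delta_{\tilde g(t,\cdot)}-\Delta_{g'(t,\cdot)}|\le6r,\qquad[\tilde b(t)-\vartheta,\tilde b(t)]\subset W_l.$$
By Lemma 7.1, $\Delta_{\tilde g(t,\cdot)}$ changes sign on this interval. Its largest zero $b^*(t)$ there is a measurable function of $t$. By Lusin's theorem, $b^*$ is continuous on a compact set $K\subset\bigcup_lK_l$ of measure greater than $1/2$.

Put $b''=b^*$ on $K$ and $b''=\tilde b-\vartheta$ elsewhere. Then $b''$ is upper semicontinuous, $|b''-\tilde b|\le\vartheta$, and $K\subset T(\tilde g,b'')$. Thus $(\tilde g,b'')$ is the required point of $G$. ∎

*Completion of the proof of Theorem 2.3.* Suppose that $F$ is covered by countably many $h$-porous sets. By Baire's theorem in $F$, there are one such set $E$, with constants $\alpha,r_0$, and an open set $O$ such that $\emptyset\ne F\cap O\subset\overline E$.

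Choose $a\in G\cap O$. Take $\epsilon$ and $1/i<\min\{\alpha,r_0\}$ so small that Lemma 7.2 applies and the closed ball of radius $\epsilon+4/i$ about $a$ lies in $O$. Let $a'$ and $r$ be given by that lemma.

Taking $\tilde a=a'$ in the lemma gives a point of $G\cap O$ within distance $r$ of $a'$. Hence some point of $E$ is within distance $2r$ of $a'$. By porosity, there is $\tilde a$ with $d(a',\tilde a)\le3r$ such that the open ball of radius $\alpha h(r)$ about $\tilde a$ misses $E$, and therefore misses $\overline E$.

But Lemma 7.2 provides a point of $G\cap O\subset\overline E$ at distance at most $h(r)/i<\alpha h(r)$ from $\tilde a$. This contradiction proves the theorem. ∎

## 8. The weight in the absence of growth

The last result shows that the weight $1+|H|$ in case (N) cannot be replaced by a smaller power. With $\theta=0$, it also shows that the Cesari condition cannot simply be deleted from [12, Theorem 4.2] while keeping the uniform distance. Varying the control constraint does not help, since $U\equiv\mathbb R$ is isolated among constraints of type (a).

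**Proposition 8.1.** *Let $0\le\theta<1$, $\beta=(1-\theta)/2$ and $0<\epsilon<1/32$. If a normal integrand $f$ on $(0,1)\times\mathbb R\times\mathbb R$ satisfies*
$$\big|f(t,x,u)-(1+t^\beta)|u|\big|\le\epsilon(1+|u|^\theta),$$
*then $\int_0^1f(t,x,x')\,dt$ has no minimizer among the $x\in W^{1,1}(0,1)$ with $x(0)=0$ and $x(1)=1$.*

*Proof.* Distinguishing whether or not $|u|\le t^{-1/2}$, we get $1+|u|^\theta\le t^\beta|u|+2t^{-\theta/2}$. Suppose that $x$ is a minimizer and put $M(\tau)=\int_0^\tau t^\beta|x'|\,dt$. The cost of $x$ on $(0,\tau)$ is at least
$$|x(\tau)|+(1-\epsilon)M(\tau)-4\epsilon\tau^{1-\theta/2}.$$
On $(0,\tau)$, replace $x$ by the function which goes linearly from $0$ to $x(\tau)$ in time $\eta<\tau$ and then stays constant. Its cost there is at most
$$(1+2\eta^\beta)|x(\tau)|+4\epsilon\tau^{1-\theta/2}.$$
Letting $\eta\to0$ gives $M(\tau)\le16\epsilon\tau^{1-\theta/2}$. Since $\beta+\theta/2=1/2$, Fubini's theorem yields
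$$1\le\int_0^1|x'|\,dt=M(1)+\beta\int_0^1t^{-\beta-1}M(t)\,dt\le16\epsilon(1+2\beta)<1,$$
a contradiction. ∎
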